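# Optimal Rates for Value Estimation in the Iri-Imai Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Li and Zhang solve a convex program with $m$ constraints by bisecting on an estimate of the optimal value and minimizing, for each estimate, a multiplicative barrier function with exponent $m+h$. They ask how the convexity of the resulting value-estimation function can be used to do better. We determine the best that a deterministic updating rule can achieve per barrier minimization. If an overestimate may be answered by any strictly feasible point of smaller objective value, the optimal worst-case contraction factor is exactly $m/(2m+h)$, even when all derivatives are available. Moreover, each rule fails to beat this factor asymptotically on a single twice continuously differentiable program, so no rule is always superlinear. For the smoothed barrier function we obtain the exact minimax accuracy for every smoothing parameter. The optimal factor is $m/(3m+2h)$ when that parameter is free. Finally, suppose that barrier derivatives of bounded order are observed at the minimizers. Then, over $N$ minimizations, both factors remain optimal up to an arbitrarily small relative loss on linear programs with $O(N^3)$ constraints.

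**Keywords:** Convex Optimization, Iri-Imai Method, Value Estimation, Lower Bounds, Real-Rooted Polynomials.

## 1 Introduction

We study the convex program

$$
\begin{array}{lll}
(P) & \text{minimize} & f(x)\\
& \text{subject to} & g_i(x)\le 0,\quad i=1,\ldots,m,\qquad x\in\Re^n,
\end{array}
$$

whose optimal value is denoted by $\theta^*$. Iri and Imai [9] solve the linear case by applying Newton's method to a multiplicative barrier function that involves $\theta^*$. Iri [8] and Zhang [15] carry the method over to classes of nonlinear programs. Lam, Li and Zhang [10] replace $\theta^*$ by an estimate $\theta$. For a fixed integer $h\ge2$ they consider

$$
\Phi_\theta(x)=\frac{(f(x)-\theta)^{m+h}}{\prod_{i=1}^m(-g_i(x))},\qquad \psi(\theta)=\inf_x\Phi_\theta(x)\quad(\theta\le\theta^*),
$$

where $x$ ranges over the strictly feasible points. Their lower level minimizes $\Phi_\theta$, and their upper level searches for the root $\theta^*$ of $\psi$.

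Theorem 2.6 of [10] states that each lower-level solve at least halves an interval containing $\theta^*$. The authors also prove that $\psi$ is convex. They report that Newton-type updates of $\theta$ were not superlinear in their experiments, and they leave open how to make efficient use of the convexity. They also propose a variant with a smoothed barrier function, for which no rate is given.

In this paper we determine how far the upper level can be improved. All results concern deterministic rules and count lower-level solves. For the unsmoothed function, the point returned for an overestimate is chosen in the worst way.

- The optimal contraction factor is exactly $m/(2m+h)$. A biased bisection attains it, and further local information does not help (Theorem 2.3).
- For every rule there is a single $C^2$ program on which it does not beat this factor asymptotically (Theorem 2.4).
- With a fixed smoothing parameter $\mu$, the minimax interval length obeys an explicit recursion with limit $m\sqrt\mu/(m+h)$. If $\mu$ is free, the optimal factor is $m/(3m+2h)$ (Theorem 3.1).
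- Up to an arbitrarily small relative loss, both factors are optimal over $N$ solves on linear programs with $m\ge C(N+1)^3$ constraints. Here the rule sees barrier derivatives of a fixed order at the minimizers, and $C$ depends on that order and on the loss (Theorem 3.4).

The closest earlier results concern optimal root finding. Gross and Johnson [7] treat convex functions, and the recent preprint [16] treats monotone concave ones. Sikorski [13] and Sikorski and Trojan [14] prove worst-case and asymptotic optimality properties of bisection for smooth functions without shape restrictions. For functions with divided differences in $[c_1,c_2]$, where $c_1>0$, Gal and Miranker [6] obtain the optimal factor $(1-c_1/c_2)/2$. Our Theorem 2.3 is a one-sided relative of their result. Aravkin et al. [3] give upper bounds for secant and Newton updates on the value functions of level-set methods. These results do not settle our question, because a hard function here must be the value-estimation function of an actual program with $m$ constraints.

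We argue by resisting oracles, in the manner of Nemirovski and Yudin [12]. The main difficulty arises for linear programs. Their barrier functions are analytic, so moving one constraint changes all earlier answers. We cancel this change exactly by moving redundant constraints. Redundant constraints were used to bend the central path by Deza, Nematollahi and Terlaky [4]. Their bounds, and those of [1], concern methods that stay near that path, whereas ours restrict only the information available. Our cancellation lemma is related to the lower bounds of Anari et al. [2], who construct real-rooted polynomials with equal leading coefficients and different largest roots; see also the algorithm of Louis and Vempala [11]. We need agreement at many finite points lying on different scales.

Section 2 treats the unsmoothed barrier function. Section 3 extends the analysis to smoothing and to linear programs, and Section 4 concludes.

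## 2 The limits of value estimation

### 2.1 Formulation and basic properties

We work in the problem class of [10]. Fix integers $m\ge2$ and $h\ge2$, and put

$$
q:=m+h,\qquad r:=\frac{m}{2m+h},\qquad r_+:=\frac{m}{3m+2h}.
$$

Then $r<1/2$ and $qr/m=1-r$. The parity of $q$ plays no role below.

**Assumption 1** The functions $f,g_1,\ldots,g_m$ are convex and $C^2$ on $\Re^n$. The feasible set is bounded and contains a strictly feasible point, and $f$ is not constant on it.

**Assumption 2** The gradients $\nabla g_i(x)$ span $\Re^n$ at every strictly feasible $x$.

Under these assumptions, $\Phi_\theta$ is strictly convex for $\theta<\theta^*$ [10, Lemma 2.1]. It tends to infinity at the boundary, so it has exactly one stationary point, which is its minimizer $x(\theta)$.

A *plain solve* at $\theta$ models Step 1 of Algorithm VE in [10]. It returns a point together with its objective value:

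- if $\theta<\theta^*$, the point $x(\theta)$;
- if $\theta>\theta^*$, some strictly feasible $x$ with $f(x)<\theta$, any such point being *admissible*;
- if $\theta=\theta^*$, an optimal solution.

Until Subsection 3.3, the answer also includes the germs of $f$ and of all $g_i$ at the returned point. For $\theta<\theta^*$ these determine the germ of $\psi$ at $\theta$, and hence all its derivatives.

A *rule* is given an interval $[a_0,b_0]\ni\theta^*$ of length $\Delta_0>0$. It chooses $\theta_1,\theta_2,\ldots$ as arbitrary deterministic functions of the earlier answers. After $N$ solves it outputs an interval that must contain $\theta^*$. The *minimax length* is the infimum, over all rules, of the supremum of the output length over all programs and admissible answers.

Call a strictly feasible point $x$ *central with parameter* $u>0$ if

$$
\nabla f(x)=u\sum_{i=1}^m\frac{\nabla g_i(x)}{g_i(x)}. \tag{1}
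$$

The following duality bound is classical [5].

**Lemma 2.1** *If $x$ is central with parameter $u$, then $f(x)-mu\le\theta^*\le f(x)$. For $\theta<\theta^*$, the point $x(\theta)$ is central with parameter $u=(f(x(\theta))-\theta)/q$, and so*

$$
\theta+hu\le\theta^*\le\theta+qu.
$$

**Proof.** By (1), $x$ minimizes the convex function $f+\sum_i\frac{u}{-g_i(x)}g_i$. The minimum value is $f(x)-mu$, and the function is at most $f$ on the feasible set. The second statement follows from $\nabla\ln\Phi_\theta(x(\theta))=0$. □

Since $u=-\psi(\theta)/\psi'(\theta)$, the lower bound $\theta+hu$ is the Newton iterate for $\psi^{1/h}$.

We next describe a family of programs with $n=1$. Let $g_2(x)=\cdots=g_m(x)=-x$. Let $g_1$ be a convex $C^\infty$ function that equals $-x$ for $x\le2$ and tends to $+\infty$ as $x\to+\infty$. The objective function will be built from right to left.

A *state* consists of a number $t\in(0,1]$ and a convex $C^\infty$ function $f$ on $[t,\infty)$ that is affine near $t$ with slope $\sigma>0$. We write

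$$
b=f(t),\qquad \Delta=\sigma t,\qquad a=b-\Delta .
$$

The initial state has $t=1$ and $f(x)=a_0+\Delta_0x$. A *completion* of a state is an extension of $f$ to a nondecreasing convex $C^2$ function on $\Re$. Each completion defines a program satisfying Assumptions 1 and 2, with $\theta^*=f(0)\in[a,b]$.

Two moves extend a state. In both, the new length is $\Delta'=p\Delta$, and the new interval $[a',b']$ lies in $[a,b]$.

*Slide with factor $p\in(0,1)$.* Continue $f$ affinely to $t'=pt$. Then $b'=a+p\Delta$.

*Bend with tolerance $\omega\in(0,1)$ and factor $p\in(0,1-\omega)$.* Put $t'=(1-\omega)t$ and $\sigma'=p\sigma/(1-\omega)$. On $[t',t]$ give $f$ the derivative

$$
\sigma'+(\sigma-\sigma')\,\chi\Big(\frac{x-t'}{\omega t}\Big).
$$

Here $\chi$ is a fixed nondecreasing $C^\infty$ function that equals $0$ near $0$ and $1$ near $1$. Then

$$
b-\omega\Delta\le b'<b,\qquad 0\le f''\le\frac{\|\chi'\|_\infty\,\Delta}{\omega t^2}\ \text{ on }[t',t]. \tag{2}
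$$

**Lemma 2.2** *Every state has the following properties.*

**(a)** *If $\theta>b$ or $\theta<b-(q/m)\Delta$, then some answer to the plain solve at $\theta$ is admissible for all completions, and the point returned exceeds $t$.*

**(b)** *There are $C^\infty$ completions with optimal value $a$, and with optimal values arbitrarily close to $b$.*

**Proof.** **(a)** If $\theta>b$, return a point slightly to the right of $t$. In the other case $\theta<a\le\theta^*$. The derivative of $\ln\Phi_\theta$ at $t$ is

$$
\frac{q\sigma}{b-\theta}-\frac mt<0 .
$$

By convexity, the minimizer lies in $(t,\infty)$, where all completions agree.

**(b)** Continue $f$ affinely to the left, either at once or after a bend with small tolerance and small factor. □

### 2.2 An optimal updating rule

**Algorithm BVE (Biased Value Estimation)**

The input is an interval $[a_0,b_0]\ni\theta^*$ and a number $N\ge1$ of solves.

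**Step 0.** Set $k:=0$.

**Step 1.** Perform a plain solve at $\theta:=a_k+r(b_k-a_k)$. Let $F$ be the objective value returned.

**Step 2.** *Update.*

- If $F=\theta$, output $[\theta,\theta]$ and stop.
- If $F<\theta$, set $[a_{k+1},b_{k+1}]:=[a_k,F]$.
- If $F>\theta$, put $u:=(F-\theta)/q$ and set $[a_{k+1},b_{k+1}]:=[\theta+hu,\ \min\{b_k,F\}]$.

**Step 3.** *Termination.* Set $k:=k+1$. If $k=N$, output $[a_k,b_k]$. Otherwise go to **Step 1**.

If $b_0$ is the objective value of a known feasible point, then so is every $b_k$.

**Theorem 2.3** *Under Assumptions 1 and 2, the minimax length after $N$ plain solves is $r^N\Delta_0$, and* **Algorithm BVE** *attains it. The lower bound holds already for $n=1$ and $C^\infty$ data.*

**Proof.** By Lemma 2.1, all the intervals of the algorithm contain $\theta^*$. If $F<\theta$, the new length is at most $r(b_k-a_k)$. If $F>\theta$, the new length is

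$$
\min\{mu,\ b_k-\theta-hu\}\le\frac hq\,mu+\frac mq\,(b_k-\theta-hu)=\frac mq(1-r)(b_k-a_k)=r(b_k-a_k).
$$

For the lower bound, fix $p\in(0,r)$ and treat each query $\theta$ as follows. If $\theta\ge a+r\Delta$, slide with factor $p$, so that $b'<\theta$. Otherwise bend with factor $p$ and tolerance $\omega$. For small $\omega$,

$$
b'-\frac qm\Delta'\ge a+\Big(1-\omega-\frac{qp}{m}\Big)\Delta\ge a+r\Delta>\theta .
$$

In both cases we answer by Lemma 2.2(a), applied to the new state.

After $N$ queries, all answers are admissible for every completion of the last state, whose length is $p^N\Delta_0$. By Lemma 2.2(b), the output interval has at least this length. Now let $p\uparrow r$. □

### 2.3 A single hard program

In Theorem 2.3 the hard program depends on $N$, so the theorem does not exclude superlinear convergence on every fixed program. To exclude it we must continue the construction forever while keeping $f$ of class $C^2$ at the optimum. This can be done without any loss in the rate.

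**Theorem 2.4** *Consider a rule that performs infinitely many plain solves and announces an estimate $\hat\theta_k$ after the $k$-th answer. There are a program with $n=1$ and $\theta^*\in[a_0,b_0]$ satisfying Assumptions 1 and 2, and admissible answers $x^1,x^2,\ldots$, such that*

$$
\liminf_{k\to\infty}\,(f(x^k)-\theta^*)^{1/k}\ge r,\qquad \limsup_{k\to\infty}\,|\hat\theta_k-\theta^*|^{1/k}\ge r .
$$

**Proof.** By scaling we may assume $\Delta_0=1$. We build the program at random and show that almost every outcome works.

Round $k$ uses $\eta=\eta_k:=1/(k+2)$, and all its bends have tolerance $\eta^2$. The round has four parts. In each part, $a,b,\Delta$ refer to the current state.

*(i)* Write $\theta_k=a+p\Delta$. Choose a move and a number $\alpha_k$ as follows.

- If $p\le r$, choose a bend and $\alpha_k=r$.
- If $p\ge1-\eta$, choose a slide and $\alpha_k=1$.
- Otherwise, with probability $p$ choose a slide and $\alpha_k=p$, and with probability $1-p$ choose a bend and $\alpha_k=(1-p)m/q$.

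Perform the move with factor $(1-2\eta)\alpha_k$. After a slide we have $b'<\theta_k$. After a bend, put $\bar p=\max\{p,r\}$. Then $\alpha_k=(1-\bar p)m/q$ and $1-\bar p>\eta$, so

$$
b'-\frac qm\Delta'\ge a+\big[1-\eta^2-(1-2\eta)(1-\bar p)\big]\Delta>a+\bar p\Delta\ge\theta_k .
$$

In both cases answer the query by Lemma 2.2(a).

*(ii)* Slide with factor $1-\eta$.

*(iii)* If $k$ is a perfect square, make a move with factor $1/4$. Use a slide if $\hat\theta_k\ge a+\Delta/2$, and a bend otherwise. By (2), the new interval is at distance at least $\Delta/8$ from $\hat\theta_k$.

*(iv)* Bend with factor $(1-\eta)\min\{1,r^k/\Delta\}$.

Let $t_k$ and $\Delta_k$ be the values at the end of round $k$. Then $\Delta_k\le r^k$. Also $t_k\to0$, by (ii) and $\sum_k\eta_k=\infty$. By (ii) and (iii), every completion of this state satisfies

$$
f(x^k)-\theta^*\ge\eta_k\Delta_k,\qquad\text{and}\qquad |\hat\theta_k-\theta^*|\ge\Delta_k/2\ \text{ if $k$ is a square}. \tag{3}
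$$

We first bound $\Delta_k$ from below. Since $m/q=r/(1-r)$, in the random case of (i) the conditional expectation of $\ln(\alpha_k/r)$ is

$$
p\ln\frac pr+(1-p)\ln\frac{1-p}{1-r}\ge0 .
$$

In the other two cases $\ln(\alpha_k/r)\ge0$. The conditional second moments are uniformly bounded, because $p\ln^2p$ is bounded on $(0,1]$. Hence $\ln(\alpha_k/r)\ge S_k-S_{k-1}$ for a martingale $S_k$ with $S_0=0$ whose increments have bounded second moments. By the strong law for martingales, $S_k=o(k)$ almost surely.

Put $D_k=\ln(\Delta_k/r^k)$. The construction gives

$$
D_k\ge\min\{0,\ D_{k-1}+\ln(\alpha_k/r)\}-e_k,
$$

with deterministic $e_k\ge0$ satisfying $\sum_{j\le k}e_j=O(\sqrt k)$. By induction,

$$
D_k\ge S_k-\max_{0\le j\le k}S_j-\sum_{j\le k}e_j .
$$

Together with $D_k\le0$, this shows that almost surely

$$
\Delta_k=r^ke^{-o(k)}. \tag{4}
$$

Next we bound $t_k$ from below. Let $\alpha_k'=\alpha_k$ if the move in (i) is a slide, and $\alpha_k'=1$ if it is a bend. Then

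$$
\ln t_k\ge\sum_{j\le k}\ln\alpha'_j-O(\sqrt k).
$$

The conditional expectation of $\ln\alpha_k'$ is at least $-c$, where $c=\max_{r\le p\le1}p\ln(1/p)$. The strong law therefore gives $t_k\ge e^{-ck-o(k)}$ almost surely. Moreover,

$$
2c<\ln(1/r). \tag{5}
$$

Indeed, if $r\ge1/e$, then $c=r\ln(1/r)$ and $r<1/2$. If $r<1/e$, then $2c=2/e<1<\ln(1/r)$.

Fix an outcome for which both almost sure estimates hold. The states define a convex increasing $C^\infty$ function $f$ on $(0,\infty)$. On $[t_k,t_{k-1}]$ we have, using (2),

$$
0<f'\le\frac{r^{k-1}}{t_k},\qquad 0\le f''\le\frac{\|\chi'\|_\infty\, r^{k-1}}{\eta_k^2t_k^2}.
$$

By (5), both bounds tend to zero. Thus the extension of $f$ by the constant $f(0+)$ is convex and $C^2$ on $\Re$. It is a completion of every state, so all the answers are admissible for it. The theorem follows from (3) and (4). □

## 3 Extensions

### 3.1 The smoothed plus function

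For $\mu>0$, Algorithm VEA of [10] minimizes

$$
\Phi^+_{\theta,\mu}(x)=\frac{\big(\sqrt{(f(x)-\theta)^2+\mu}+f(x)-\theta\big)^{q}}{2^q\prod_{i=1}^m(-g_i(x))}.
$$

Under Assumptions 1 and 2 this function is strictly convex for every $\theta$ [10, Lemma 3.1], and it tends to infinity at the boundary. A *smoothed solve* returns its unique minimizer $x$, with the same local information as before. The answer is now determined by the program and the query. Differentiating $\ln\Phi^+_{\theta,\mu}$ shows that $x$ is central with parameter

$$
u=\frac1q\sqrt{(f(x)-\theta)^2+\mu}. \tag{6}
$$

Put $\Delta_\mu:=m\sqrt\mu/q$. Let $T$ be the inverse of the increasing bijection

$$
D\mapsto D+2\sqrt{(qD/m)^2-\mu}
$$

of $[\Delta_\mu,\infty)$. Then $T$ is continuous, and $\Delta_\mu<T(\Delta)<\Delta$ for $\Delta>\Delta_\mu$. Its iterates $T^N(\Delta)$ therefore decrease to $\Delta_\mu$.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold.*

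**(a)** *If $\mu$ is fixed and $\Delta_0>\Delta_\mu$, the minimax length after $N$ smoothed solves is $T^N(\Delta_0)$.*

**(b)** *If the rule may choose $\mu>0$ at each solve, the minimax length is $r_+^N\Delta_0$.*

**Proof.** **(a)** Suppose that $\theta^*\in[a,b]$, where $\Delta=b-a>\Delta_\mu$. Put $D=T(\Delta)$ and $w=(\Delta-D)/2$, so that $\sqrt{w^2+\mu}=qD/m$. Query $\theta=b-w$, and let $F$ be the value returned. By Lemma 2.1,

$$
\theta^*\in[a,b]\cap[F-mu,F].
$$

Suppose that this intersection is longer than $D$. Then $v:=mu-D>0$. Also $F>a+D=\theta-w$ and $F<b+v=\theta+w+v$. By (6),

$$
\frac qm(D+v)=qu\le\sqrt{(w+v)^2+\mu}\le\frac qmD+v,
$$

which contradicts $q>m$. So the intersection lies in an interval of length $D$. Repeating the step proves the upper bound.

For the lower bound, take a state with $\Delta>\Delta_\mu$ and a number $D\in(\Delta_\mu,T(\Delta))$. Then

$$
\frac qmD<\sqrt{\frac{(\Delta-D)^2}{4}+\mu}. \tag{7}
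$$

Given a query $\theta$, one of the points $a+D$ and $b$ is at distance at least $(\Delta-D)/2$ from $\theta$. In the first case, slide with factor $D/\Delta$. In the second, bend with that factor and a small tolerance. By (7), the new state satisfies

$$
\frac qm\Delta'<\sqrt{(b'-\theta)^2+\mu}.
$$

This says that the derivative of $\ln\Phi^+_{\theta,\mu}$ at $t'$ is negative. The minimizer therefore exceeds $t'$, and the answer is the same for all completions. By continuity of $T$, the length after $N$ queries can be made arbitrarily close to $T^N(\Delta_0)$. Lemma 2.2(b) finishes the proof of (a).

**(b)** As $\mu\downarrow0$ we have $T^N(\Delta_0)\to r_+^N\Delta_0$, which gives the upper bound. Conversely, $D=r_+\Delta$ satisfies $qD/m=(\Delta-D)/2$. So (7) holds for every $\mu>0$, and the preceding construction applies with this $D$. □

The experiments in [10] use $\mu=10^{-10}$ and a tolerance of $10^{-6}$. For this $\mu$ and $m\ge h$ we have $\Delta_\mu\ge5\cdot10^{-6}$. Starting from a longer interval, no rule can guarantee that tolerance on all programs.

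### 3.2 Hiding the largest root of a polynomial

To imitate a bend in a linear program, we must tighten a constraint without changing the barrier derivatives at earlier minimizers. The slacks of parallel constraints multiply to a real-rooted polynomial in one linear form. The next lemma moves the largest root of such a polynomial from $0$ to $1$ while preserving prescribed Hermite data. The essential point is that the multiplicity $M$ does not depend on the amount of data.

**Lemma 3.2** *For every $\gamma>1$ there is an integer $M=M(\gamma)\ge2$ with the following property. Let $D\ge1$ be an integer, let $A(s)=\prod_{j=1}^D(s+\gamma^j)$, and let $\zeta_j\ge\gamma^j$ for $j=1,\ldots,D$, with repetitions allowed. Then there is a monic polynomial $\tilde A$ of degree $D$, all of whose roots are real and negative, such that*

$$
\prod_{j=1}^D(s-\zeta_j)\quad\text{divides}\quad (s-1)\tilde A(s)^M-sA(s)^M .
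$$

**Proof.** Let

$$
G=\prod_{k\ge1}\frac{1+\gamma^{-k}}{1-\gamma^{-k}}<\infty,
$$

and choose an integer $M\ge2$ with

$$
M>\frac{2G^3}{(\gamma-1)(1-\gamma^{-1/2})}. \tag{8}
$$

Put $Q(s)=\prod_j(1-s/\zeta_j)$. For $v\in[0,1]$, partial fractions in $s$ give

$$
\frac{Q(s)A(v)}{Q(v)A(s)(s-v)}=\frac1{s-v}-\sum_{j=1}^D\frac{c_j(v)}{s+\gamma^j},\qquad
c_j(v)=\frac{Q(-\gamma^j)A(v)}{Q(v)A'(-\gamma^j)(\gamma^j+v)}. \tag{9}
$$

Since $\zeta_i\ge\gamma^i$, we have

$$
0<\frac{A(v)}{A(0)Q(v)}\le G,\qquad
\frac{Q(-\gamma^j)A(0)}{\gamma^j|A'(-\gamma^j)|}\le2\prod_{i\ne j}\frac{\gamma^i+\gamma^j}{|\gamma^i-\gamma^j|}\le2G^2 .
$$

Hence $|c_j(v)|\le2G^3$.

Let $\alpha=1/M$, and let $\nu$ be the measure on $(0,1)$ with density

$$
\frac{\sin\pi\alpha}{\pi}\Big(\frac v{1-v}\Big)^\alpha .
$$

By the beta integral, its $k$-th moment is $\alpha(\alpha+1)\cdots(\alpha+k)/(k+1)!$. So $\nu$ has total mass $\alpha$, and comparing series in $1/s$ gives

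$$
\Big(\frac s{s-1}\Big)^{\alpha}=1+\int\frac{d\nu(v)}{s-v}\qquad(s>1). \tag{10}
$$

Define

$$
\tilde A(s)=A(s)\Big(1+\sum_{j=1}^D\frac{e_j}{s+\gamma^j}\Big),\qquad e_j=\int c_j\,d\nu .
$$

This is a monic polynomial of degree $D$, and $|e_j|\le2G^3/M$. By (9) and (10), for $s>1$,

$$
\Big(\frac s{s-1}\Big)^{\alpha}-\frac{\tilde A(s)}{A(s)}=\frac{Q(s)}{A(s)}\int\frac{A(v)\,d\nu(v)}{Q(v)(s-v)} .
$$

The right side vanishes at every root of $Q$, to at least the multiplicity of that root. Therefore so does $s/(s-1)-(\tilde A/A)^M$. This proves the divisibility.

It remains to locate the roots. Let $s_i=-\gamma^{i+1/2}$ for $i=0,\ldots,D$. Then $|s_i+\gamma^j|\ge\gamma^j(1-\gamma^{-1/2})$, and (8) gives

$$
\sum_{j=1}^D\frac{|e_j|}{|s_i+\gamma^j|}<1 .
$$

Thus $\tilde A(s_i)$ has the sign of $A(s_i)$. These signs alternate, so $\tilde A$ has $D$ negative roots. □

### 3.3 Value estimation for linear programs

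The germ of a linear program at one point contains all its data, so the local information must now be limited. Fix an integer $R\ge1$. In a solve *of order $R$*, plain or smoothed, a returned minimizer comes with the exact derivatives of orders $0,\ldots,R$ of the barrier $-\sum_i\ln(-g_i)$ at that point. A plain solve at an overestimate returns only the point and its objective value. The linear objective is known to the rule. In particular, a plain solve at $\theta<\theta^*$ determines $x(\theta)$ and $\psi(\theta),\ldots,\psi^{(R)}(\theta)$.

Fix $\tau\in(0,1)$ and $N\ge1$. Let

$$
p=(1-\tau)r\ \text{ for plain solves},\qquad p=(1-\tau)r_+\ \text{ for smoothed solves}. \tag{11}
$$

We use the parameters

$$
J=N+1,\quad \eta=\frac\tau5,\quad \lambda=1-\eta,\quad \beta=\frac p{\lambda^2}<\frac12,\quad \gamma=\lambda^{-1/(R+1)},\quad D=(R+1)J,
$$

and take $A$ and $M$ from Lemma 3.2. For $1\le i,k\le J$ put

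$$
\sigma_i=(1-\beta)\beta^{i-1},\qquad d_k=(1/\beta-1)p^k .
$$

The variables are $x=(y,z_1,\ldots,z_J)$, and we write $\ell_i(x)=z_i+\sigma_iy$. Our programs have the form

$$
\begin{array}{lll}
(LP)&\text{minimize}& y+z_1+\cdots+z_J\\
&\text{subject to}& y\ge0\quad(K\text{ copies}),\\
&& y\le2,\quad 0\le z_i\le2,\quad i=1,\ldots,J,\\
&& \ell_i(x)\ge\xi\ \text{ for each root $\xi$ of $P_i$},\quad i=1,\ldots,J.
\end{array}
$$

Here $P_i$ is a monic real-rooted polynomial, and roots are counted with multiplicity. We call the constraints given by $P_i$ *block $i$*. Their slacks multiply to $P_i(\ell_i(x))$. Initially,

$$
P_i(s)=s\prod_{k=1}^J\big(d_k^DA(s/d_k)\big)^M .
$$

To *raise* block $i$ to $d_k$ means to replace the factor $sA(s/d_k)^M$ by $(s-d_k)\tilde A(s/d_k)^M$, for some $\tilde A$ supplied by Lemma 3.2. This changes the largest root $\delta_i$ of $P_i$ from $0$ to $d_k$.

The number of constraints other than $y\ge0$ is

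$$
m_0=3J+1+M(R+1)J^3\le5M(R+1)J^3 .
$$

We set $K=m-m_0$ and assume that

$$
m\ge CJ^3,\qquad C=C(R,\tau):=10M(R+1)/\eta^2. \tag{12}
$$

In particular $m_0\le\eta^2m/2$.

A *linear state* is a program $(LP)$ in which exactly the first $j$ blocks have been raised, together with a number $t\in(0,1]$ such that $\delta_i\ge\sigma_it$ for $i\le j$. We write

$$
a=\sum_i\delta_i,\qquad \Delta=\beta^jt,\qquad b=a+\Delta,
$$

and we require $b\le1$.

Since $f=\sum_i\ell_i+\beta^Jy$, the point $x^*=(0,\delta_1,\ldots,\delta_J)$ is optimal, and $\theta^*=a$. The point $(1,\ldots,1)$ is strictly feasible, and Assumptions 1 and 2 hold. The following lemma plays the role of Lemma 2.2(a).

**Lemma 3.3** *In a linear state, let $x$ be central with parameter $u$. Suppose that $|f(x)-\theta|\le qu$ and*

$$
|b-\theta|>(q/m+\eta)\Delta. \tag{13}
$$

*Then the coordinate $y$ of $x$ exceeds $\lambda t$.*

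**Proof.** Suppose that $y\le\lambda t$. For $i\le j$ we then have

$$
z_i>\delta_i-\sigma_iy\ge\eta\delta_i\ge\eta\sigma_it. \tag{14}
$$

Consider the direction that increases $y$ at rate $1$, decreases $z_i$ at rate $\sigma_i$ for $i\le j$, and fixes the other variables. Along it, $f$ grows at rate $\beta^j$. The only slacks that decrease are $2-y$ and $z_1,\ldots,z_j$. Taking the inner product of (1) with this direction and multiplying by $t/u$, we obtain

$$
\frac\Delta u\ge\frac{Kt}y-\frac t{2-y}-\sum_{i\le j}\frac{\sigma_it}{z_i}\ge\frac K\lambda-\frac{m_0}\eta\ge m. \tag{15}
$$

The last step uses $K/\lambda-m\ge\eta m-m_0\ge\eta m/2\ge m_0/\eta$.

Next, the inner product of (1) with $x-x^*$ gives

$$
f(x)-a=(m-\kappa)u,\qquad \kappa:=\sum_{i=1}^m\frac{g_i(x^*)}{g_i(x)}\ge0 .
$$

By (15), $f(x)\le b\le1$, so every coordinate of $x$ is at most $1$. The terms of $\kappa$ are therefore bounded as follows:

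- they vanish for the copies of $y\ge0$;
- they are at most $2$ for the upper bounds on the variables;
- they are at most $1/\eta$ for the constraints $z_i\ge0$, by (14);
- they are at most $1$ for the block constraints, because $\ell_i(x)>\delta_i=\ell_i(x^*)$.

Hence $\kappa\le m_0/\eta\le\eta m$. Using (15) again,

$$
f(x)+qu\le b+\frac qm\Delta,\qquad f(x)-qu=a-(h+\kappa)u\ge b-\Big(\frac qm+\eta\Big)\Delta .
$$

Since $\theta$ lies between $f(x)-qu$ and $f(x)+qu$, this contradicts (13). □

**Theorem 3.4** *Let $R\ge1$, $0<\tau<1$, $N\ge1$, $h\ge2$ and $m\ge C(R,\tau)(N+1)^3$. Consider a rule that makes $N$ plain solves of order $R$, or $N$ smoothed solves of order $R$ with freely chosen smoothing parameters. Let $p$ be given by (11).*

*Then there are two linear programs with real data, $N+2$ variables, $m$ constraints and the same objective, both satisfying Assumptions 1 and 2, for which the same $N$ answers to the rule are admissible. Their optimal values lie in $[0,1]$ and differ by more than $p^N/4$.*

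**Proof.** Start from the linear state with $j=0$ and $t=1$, so that $[a,b]=[0,1]$. In round $k$ we make one of two moves, each of which changes $\Delta$ from $p^{k-1}$ to $p^k$.

- A *slide* replaces $t$ by $t'=pt$. Then $b'=a+p\Delta$.
- A *bend* replaces $t$ by $t'=\lambda^2t$ and raises block $j+1$ to $d_k$. Here $d_k=\sigma_{j+1}t'$, and $b'=a+\lambda^2\Delta$.

Both moves lead to a linear state. If $t_k$ denotes the value of $t$ after round $k$, then $t_k\le\lambda^2t_{k-1}$.

*Plain solves.* If $\theta_k\ge a+r\Delta$, slide. Return the point with $y=t_k$ and $z_i=\max\{0,\delta_i-\sigma_it_k\}+\omega$, where $\omega>0$ is small. It is strictly feasible, and its value is $b'+J\omega<\theta_k$. It stays strictly feasible afterwards, because a block $i$ raised in a later round has $\delta_i<\sigma_it_k$.

If $\theta_k<a+r\Delta$, bend. Since $r<1/2$ and $\tau=5\eta$,

$$
\Big(\frac qm+\eta\Big)p\le(1-\tau)(1-r)+\frac\eta2\le1-r-2\eta\le\lambda^2-r .
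$$

Hence $b'-\theta_k>(q/m+\eta)\Delta'$. So (13) holds in the new state, and $\theta_k$ is below its optimal value. Return the minimizer of the new program, with its barrier derivatives.

*Smoothed solves.* The two possible values of $b'$ differ by $(\lambda^2-p)\Delta$. Choose a move for which $|b'-\theta_k|\ge(\lambda^2-p)\Delta/2$. We have

$$
p+2\Big(\frac qm+\eta\Big)p=1-\tau+2\eta p<\lambda^2,
$$

so (13) holds in the new state. Return the minimizer of the new program, with its barrier derivatives.

By Lemma 2.1 or by (6), every returned minimizer $x^k$ is central with a parameter $u$ satisfying $|f(x^k)-\theta_k|\le qu$. Lemma 3.3 therefore gives $y^k>\lambda t_k$.

*Preserving earlier answers.* It remains to specify $\tilde A$ when block $j+1$ is raised in round $k$. If a minimizer $x^i$ was returned in round $i<k$, then

$$
\frac{\ell_{j+1}(x^i)}{d_k}>\frac{y^i}{t_k}>\lambda^{1-2(k-i)}\ge\lambda^{-(k-i)}=\gamma^{(R+1)(k-i)}>1. \tag{16}
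$$

For each such $i$, set $\zeta_l=\ell_{j+1}(x^i)/d_k$ for the $R+1$ indices $l$ with

$$
(R+1)(k-i-1)<l\le(R+1)(k-i).
$$

For all other $l\le D$, set $\zeta_l=\gamma^l$. By (16), Lemma 3.2 applies, and we use the polynomial $\tilde A$ that it provides.

By (16), each earlier minimizer $x^i$ remains strictly feasible. By the divisibility in Lemma 3.2, the derivatives of $P_{j+1}$ of orders $0,\ldots,R$ at $\ell_{j+1}(x^i)$ are unchanged. So are the barrier derivatives of these orders at $x^i$. Since $R\ge1$, the point $x^i$ is still stationary for the function minimized in round $i$. That function is still strictly convex; for plain solves this holds because $\theta^*$ has only increased. Thus all earlier answers remain admissible.

After round $N$, either keep the program or make one more bend, as round $J$. The same $N$ answers are admissible for both programs. Their optimal values differ by

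$$
d_J=(1-\beta)\lambda^2p^N>p^N/4 . \qquad\square
$$

## 4 Conclusions

For fixed $h$, reducing an interval of length $\Delta_0$ to length $\epsilon<\Delta_0$ takes

$$
\left\lceil\frac{\ln(\Delta_0/\epsilon)}{\ln(2+h/m)}\right\rceil
$$

plain solves in the worst case under an optimal deterministic rule. Apart from rounding, the convexity of $\psi$ and all its derivatives save at most a fraction $h/(2m\ln2)$ of the solves in the bisection bound. For $m=201$ and $h=2$ this is less than one per cent. This answers the question of [10] in the worst case, and Theorem 2.4 shows that no rule is superlinear on all programs admitted there. Smoothing gives more information about overestimates: when $m$ is large relative to $h$ and $\mu$ is free, the optimal factor improves from about $1/2$ to about $1/3$.

Theorem 3.4 shows that these limits also arise with linear data. For any fixed derivative order, $O(\ln^3(1/\epsilon))$ linear constraints force nearly the same rates down to accuracy $\epsilon$.

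Our bounds do not count the Newton steps within a solve. They do not cover randomized rules, or rules that inspect the program away from the returned points. Theorem 3.4 makes no claim about the asymptotic rate on a fixed linear program. It remains open whether its cubic dependence on $N$ can be reduced to a linear one.
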